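\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eqdef}{\stackrel{\text{def}}{=}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Tabs}{T_{\rm abs}}
\newcommand{\Trel}{T_{\rm rel}}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Exp}{\mathbf{E}}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}

\title{AmS2GD: Minimax Optimal Mini-Batch Semi-Stochastic\\ Gradient Descent in the Proximal Setting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to absolute constants, how many rounds of $b$ gradient evaluations are needed to minimize an average of $n$ smooth convex functions plus a convex regularizer. The result covers every mini-batch size, condition number $\kappa\ge1$ and accuracy $\epsilon$. The upper bound is attained by an accelerated variant of mini-batch semi-stochastic gradient descent, which improves the best known mini-batch guarantees by up to a logarithmic factor. The lower bound holds for all randomized methods, and it is new already for $b=1$ in two respects. First, the term $n\log\log n$ in the best known complexity of smooth convex finite sums is necessary. Second, for $n\gg\kappa$ no method improves on $n\log(1/\epsilon)/\log(n/\kappa)$, which was known only for restricted classes of methods. In both cases we also find the exact leading constant.
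\end{abstract}

\section{Introduction}

We study the composite problem
\begin{equation}\label{eq:P}
\min_{x\in\R^d}\{P(x)\eqdef f(x)+R(x)\},\qquad f(x)=\frac1n\sum_{i=1}^n f_i(x),
\end{equation}
under two assumptions.

\begin{assumption}\label{ass1}
The function $R:\R^d\to\R\cup\{+\infty\}$ is proper, closed and convex. Each $f_i:\R^d\to\R$ is convex and $L$-smooth: $\|\nabla f_i(x)-\nabla f_i(y)\|\le L\|x-y\|$ for all $x,y$, in the Euclidean norm.
\end{assumption}

\begin{assumption}\label{ass2}
The function $P$ has a minimizer $x_*$ and is $\mu$-strongly convex for a known $\mu\in[0,L]$.
\end{assumption}

The value $\mu=0$ is allowed. We write $\kappa=L/\mu\in[1,\infty]$ and $\Delta(x)=P(x)-P(x_*)$. Our upper bounds use strong convexity only through
\begin{equation}\label{eq:growth}
\Delta(x)\ge\tfrac\mu2\|x-x_*\|^2,
\end{equation}
so it does not matter how it is shared between $f$ and $R$. Logarithms are natural unless a base is shown, and $\asymp$ denotes equality up to absolute constant factors.

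\paragraph{Related work.}
Kone\v{c}n\'y, Liu, Richt\'arik and Tak\'a\v{c} \cite{ms2gd} introduced mS2GD, which adds mini-batches of size $b$ to the variance reduced methods SVRG \cite{svrg}, S2GD \cite{s2gd} and Prox-SVRG \cite{proxsvrg}, and established its linear convergence. Accelerated mini-batch methods followed \cite{nitanda,katyusha,dasvrda,varag}. Call $b$ parallel gradient evaluations a round. The best bounds we know of on the number of rounds for general $b$ are, in the form given by Murata and Suzuki \cite{dasvrda},
\begin{equation}\label{eq:old}
O\Big(\Big(\frac{n+\sqrt{n\kappa}}{b}+\sqrt\kappa\Big)\log\frac1\epsilon\Big)
\quad\text{and}\quad
O\Big(\frac nb\log\frac{\Delta(x_0)}{\epsilon}+\Big(\frac{\sqrt n}{b}+1\Big)\sqrt{\frac{LD^2}{\epsilon}}\Big).
\end{equation}
The first is for reducing $\Delta$ by the factor $\epsilon$. The second is for reaching $\Delta\le\epsilon$ when $\mu=0$ and $\|x_0-x_*\|\le D$.

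More is known for $b=1$. For $n\gg\kappa$, Hannah, Liu, O'Connor and Yin \cite{hannah} obtained the bound $O(n+n\log(1/\epsilon)/\log(n/\kappa))$. For $\mu=0$, the VRADA method of Song, Jiang and Ma \cite{vrada} needs $O(n\log\log n+\sqrt{nLD^2/\epsilon})$ gradients. The same bound appears in \cite{recapp} and, recently, in \cite{longtails}, while $O(n)$ gradients suffice if $\epsilon\ge LD^2/\sqrt n$ \cite{anita}.

For unrestricted randomized methods, Woodworth and Srebro \cite{ws} proved the lower bound $\Omega(n+\sqrt{nLD^2/\epsilon})$, which leaves a gap of $\log\log n$. Their strongly convex bound assumes $\kappa>161n$. The known lower bounds with the factor $1/\log(n/\kappa)$ are for oblivious linear methods \cite{hannah} or for methods with a linear span restriction \cite{han}. Lower bounds on the depth of parallel methods go back to Nemirovski \cite{nemirovski}; see \cite{graph} for the smooth Euclidean case.

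\paragraph{Our Contributions.}
We close these gaps for all $b$ at once. Theorem~\ref{thm:rate} improves the main theorem of \cite{ms2gd}: it gives an accelerated rate, valid for every epoch length, for a method that we call AmS2GD. Theorem~\ref{thm:minimax} shows that this method is minimax optimal. Its upper bounds improve both expressions in \eqref{eq:old}. Its lower bounds show that the terms $n\log\log n$ and $n\log(1/\epsilon)/\log(n/\kappa)$ cannot be removed by any randomized method. Theorem~\ref{thm:sharp} gives the leading constants of these two terms. For $b=1$ the upper bounds are essentially known \cite{s2gd,katyusha,hannah,vrada}, and our contribution in that case is the lower bounds. The paper is theoretical, and all proofs are in the appendices.

\section{Proximal and Parallel Algorithms}\label{sec:model}

Let $\prox_{hR}(z)=\arg\min_x\{\frac12\|x-z\|^2+hR(x)\}$. A proximal gradient step from any $\bar x\in\R^d$ satisfies \cite[Lemma 2.3]{fista}
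\begin{equation}\label{eq:pg}
\Delta(x_0)+\tfrac L2\|x_0-x_*\|^2\le\tfrac L2\|\bar x-x_*\|^2,
\qquad x_0=\prox_{R/L}\big(\bar x-\tfrac1L\nabla f(\bar x)\big).
\end{equation}
Semi-stochastic methods compute the full gradient only at a reference point $x$. As in \cite{ms2gd}, we estimate the gradient at another point $u$ by
\begin{equation}\label{eq:v}
v=\nabla f(x)+\frac1b\sum_{i\in A}\big(\nabla f_i(u)-\nabla f_i(x)\big),
\end{equation}
where $A$ is a uniformly random subset of $[n]=\{1,\dots,n\}$ of size $b$. The variance of $v$ is proportional to
\[
\alpha\eqdef\frac{n-b}{b(n-1)}\le\frac1b .
\]
For $b=n$ we put $\alpha=0$ and read $1/\alpha$ as $+\infty$.

We compare such methods with all others in the following model. A \emph{$b$-method} is given the parameters of the problem, the function $R$ and a starting point $\bar x$. In each \emph{round} it chooses at most $b$ pairs $(i,x)\in[n]\times\R^d$ and receives $f_i(x)$ and $\nabla f_i(x)$ for each of them. After $T$ rounds it outputs a point $\hat x$. The queries and the output are arbitrary measurable functions of a random seed and of the answers from earlier rounds. We consider two complexities, both taken over all dimensions and all problems that satisfy Assumptions~\ref{ass1} and~\ref{ass2}.
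\begin{itemize}
\item $\Trel(\epsilon)$ is the least $T$ for which some $b$-method guarantees $\Exp\Delta(\hat x)\le\epsilon\Delta(\bar x)$ whenever $\bar x\in\dom R$. This is the criterion of \cite{ms2gd}.
\item $\Tabs(\epsilon)$ is the least $T$ for which some $b$-method guarantees $\Exp\Delta(\hat x)\le\epsilon$ whenever $\|\bar x-x_*\|\le D$.
\end{itemize}

\section{Accelerated Mini-batch S2GD}

The method is stated as Algorithm~\ref{alg}.

\begin{algorithm}[ht]
\caption{AmS2GD}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} epoch length $m\ge1$; mini-batch size $b\in[n]$; $x_0\in\dom R$; $\sigma\in\{0,1\}$ with $\sigma L+\mu>0$
\STATE $z\gets x_0$, \ $W_0\gets1$
\FOR{$k=0,1,2,\dots$}
\STATE Compute $\nabla f(x_k)$ and set $y\gets x_k$, \ $W\gets W_k$, \ $c\gets W_k/(2m)$
\FOR{$t=0$ to $m-1$}
\STATE $\gamma\gets\sigma L+\mu W$, \ $B\gets W-(m-t)c$, \ $a\gets\frac12\sqrt{\frac\gamma L\min\{W,\frac{W_k}{\alpha m}\}}$\label{line:a}
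\STATE $u\gets(By+cx_k+az)/(B+c+a)$
\STATE Draw a fresh mini-batch and compute $v$ from \eqref{eq:v} with $x=x_k$
\STATE $\hat z\gets\prox_{(a/\gamma)R}\big(z-\frac a\gamma v\big)$
\STATE $y\gets(By+cx_k+a\hat z)/(B+c+a)$
\STATE $z\gets(\gamma\hat z+\frac{\mu a}2y)/(\gamma+\frac{\mu a}2)$, \ $W\gets W+\frac a2$\label{line:z}
\ENDFOR
\STATE $x_{k+1}\gets y$, \ $W_{k+1}\gets W$
\ENDFOR
\end{algorithmic}
\end{algorithm}

The deterministic number $W$ is the total weight placed on function values. Each epoch starts with half of this weight on the reference point and moves it to $y$ in $m$ equal portions $c$. Each portion pays for the variance of one step. When the epoch ends, all the weight is on $y$, so the last iterate becomes the next reference point, as in mS2GD.

The coupling of the three points $y$, $x_k$ and $z$ is that of Katyusha \cite{katyusha}. Weights that grow superlinearly in the first epochs are due to \cite{vrada}. Step~\ref{line:z} is a version of Nesterov's estimate sequence update \cite{nesterov} that needs only \eqref{eq:growth}. The rule in Step~\ref{line:a} is what combines these ideas without loss for every $b$.

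\section{Complexity Results}

We first give the convergence rate, and then show that it cannot be improved.

\begin{theorem}\label{thm:rate}
Under Assumptions~\ref{ass1} and~\ref{ass2}, for all $m\ge1$ and $b\in[n]$, Algorithm~\ref{alg} satisfies
\begin{equation}\label{eq:main}
W_k\Exp\Delta(x_k)\le\Delta(x_0)+\tfrac{\sigma L+\mu}{2}\|x_0-x_*\|^2 .
\end{equation}
If $\mu>0$, then $W_{k+1}\ge W_k/\rho$, where
\begin{equation}\label{eq:rho}
\rho\eqdef\max\Big\{\exp\Big(-\frac{m}{10\sqrt\kappa}\Big),\ \Big(1+\frac1{18}\sqrt{\frac m{\alpha\kappa}}\Big)^{-2}\Big\}<1 .
\end{equation}
In particular, the choice $\sigma=0$ gives $\Exp\Delta(x_k)\le2\rho^k\Delta(x_0)$. If $\sigma=1$, then for every $\mu\ge0$,
\begin{equation}\label{eq:sub}
W_{k+1}\ge\min\Big\{\Big(\sqrt{W_k}+\frac m{18}\Big)^2,\ W_k+\frac18\sqrt{mbW_k}\Big\}.
\end{equation}
\end{theorem}

\begin{remark}
Without separate bounds on the strong convexity of $f$ and $R$, the rate of mS2GD \cite[Remark 1]{ms2gd} is at least $\max\{\kappa/m,\,4\sqrt{\alpha\kappa/m}\}$ for every admissible stepsize. It therefore requires $m>\kappa$, however large $b$ is. In contrast, \eqref{eq:rho} is below $1/2$ as soon as $m\ge7\sqrt\kappa+56\alpha\kappa$, and its second term is $O(\alpha\kappa/m)$.
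\end{remark}

\subsection{Mini-batch speedup}

For $0<\epsilon\le LD^2$, define
\begin{equation}\label{eq:K}
K=\min\Big\{\kappa,\frac{LD^2}\epsilon\Big\},\qquad
\ell=\log\max\Big\{1,\frac{\mu D^2}{\epsilon}\Big\},\qquad
\Lambda=\log_2\frac{\log(2+n)}{\log(2+n/K)} .
\end{equation}
Then $K\ge1$, $\Lambda\ge0$ and $LD^2/\epsilon=Ke^\ell$. Moreover, $K=\kappa$ whenever $\ell>0$.

\begin{theorem}\label{thm:minimax}
Let $1\le b\le n$ and $0\le\mu\le L$. For $0<\epsilon\le LD^2$,
\begin{equation}\label{eq:abs}
\Tabs(\epsilon)\asymp\frac nb\Big(1+\Lambda+\frac{1+\ell}{\log(1+\sqrt{n/K})}\Big)+(1+\ell)\sqrt K .
\end{equation}
For $\mu>0$ and $0<\epsilon\le1/2$,
\begin{equation}\label{eq:rel}
\Trel(\epsilon)\asymp\frac nb\Big(1+\frac{\log(1/\epsilon)}{\log(1+\sqrt{n/\kappa})}\Big)+\sqrt\kappa\log\frac1\epsilon .
\end{equation}
Algorithm~\ref{alg} with $m=\lceil n/b\rceil$ attains both bounds. For \eqref{eq:abs}, take $\sigma=1$ and $x_0$ from \eqref{eq:pg}. For \eqref{eq:rel}, take $\sigma=0$ and $x_0=\bar x$.
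\end{theorem}

Thus the best possible speedup is linear in $b$ until the two summands balance, and larger mini-batches gain only a constant factor. Two examples show the improvement over \eqref{eq:old}. If $\kappa=\sqrt n$, $\epsilon=1/n$ and $b=n^{2/3}$, then $\Trel\asymp n^{1/3}$, whereas \eqref{eq:old} gives $n^{1/3}\log n$. If $\mu=0$, $\epsilon=LD^2/n$ and $b=\sqrt n$, then $\Tabs\asymp\sqrt n\log\log n$, whereas \eqref{eq:old} gives $\sqrt n\log n$.

For $b=1$, $\mu=0$ and $\epsilon\le LD^2/n$, formula \eqref{eq:abs} becomes
\[
\Tabs(\epsilon)\asymp n\log\log(n+2)+\sqrt{nLD^2/\epsilon}.
\]
Hence VRADA is optimal, and the lower bound of \cite{ws} is not tight.

\subsection{Leading constants}

In two regimes where full gradients dominate the cost, the optimal number of passes through the data can be found asymptotically.

\begin{theorem}\label{thm:sharp}
\begin{enumerate}
\item[(a)] If $\mu=0$, $\epsilon=LD^2/n$, $n\to\infty$ and $b=o(\sqrt n\log\log n)$, then
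\[
\Tabs(\epsilon)=(1+o(1))\,\frac nb\,\log_2\log n .
\]
\item[(b)] If $n/\kappa\to\infty$, $\log(1/\epsilon)/\log(n/\kappa)\to\infty$ and $b\sqrt\kappa\log(n/\kappa)=o(n)$, then
\[
\Trel(\epsilon)=(1+o(1))\,\frac nb\,\frac{\log(1/\epsilon)}{\log(n/\kappa)} .
\]
\end{enumerate}
\end{theorem}

\begin{remark}\label{rem:R0}
If $K\ge128$ (for $\Trel$, if $\kappa\ge128$), the lower bounds hold already for problems with $R=0$. As in \cite{ws}, the hard problems have large dimension. Unlike \cite{ws}, we do not give the method proximal operators of the individual $f_i$.
\end{remark}

\appendix

\section{Proof of Theorem~\ref{thm:rate}}

Consider one inner step, and write $x=x_k$ and $S=B+c+a$. A superscript $+$ marks values after the step. Since $(m-t)c\le W_k/2\le W/2$, we have $B\ge W/2$. The choice of $a$ therefore gives
\begin{equation}\label{eq:step}
La^2\Big(\frac1B+\frac\alpha c\Big)\le La^2\Big(\frac2W+\frac{2\alpha m}{W_k}\Big)\le\gamma .
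\end{equation}
The following lemma is the coupling inequality of \cite{katyusha}, written with general weights.

\begin{lemma}\label{lem:step}
Conditionally on the past,
\[
\Exp\big[S\Delta(y^+)+\tfrac\gamma2\|\hat z-x_*\|^2\big]\le B\Delta(y)+c\Delta(x)+\tfrac\gamma2\|z-x_*\|^2 .
\]
\end{lemma}

\begin{proof}
Let $P_u(\cdot)=f(u)+\ip{\nabla f(u)}{\cdot-u}+R(\cdot)$, a convex minorant of $P$. Let $e=v-\nabla f(u)$, so that $\Exp e=0$. The variance formula for sampling without replacement gives $\Exp\|e\|^2\le\frac\alpha n\sum_i\|\nabla f_i(u)-\nabla f_i(x)\|^2$. Each summand is at most $2L(f_i(x)-f_i(u)-\ip{\nabla f_i(u)}{x-u})$ by \cite[Theorem 2.1.5]{nesterov}. Hence
\begin{equation}\label{eq:var}
\Exp\|e\|^2\le2\alpha L\,(P(x)-P_u(x)).
\end{equation}
Since $y^+-u=\frac aS(\hat z-z)$, smoothness of $f$ and convexity of $P_u$ give
\[
SP(y^+)\le BP(y)+cP_u(x)+aP_u(\hat z)+\frac{La^2}{2B}\|\hat z-z\|^2 .
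\]
The point $\hat z$ minimizes the $\gamma$-strongly convex function $aP_u(\cdot)+a\ip e\cdot+\frac\gamma2\|\cdot-z\|^2$, so
\[
aP_u(\hat z)\le aP(x_*)-a\ip e{\hat z-x_*}+\frac\gamma2\big(\|z-x_*\|^2-\|\hat z-x_*\|^2-\|\hat z-z\|^2\big).
\]
Finally, $\Exp\ip e{z-x_*}=0$, so Young's inequality and \eqref{eq:var} give
\[
-a\Exp\ip e{\hat z-x_*}=-a\Exp\ip e{\hat z-z}\le\frac{\alpha La^2}{2c}\Exp\|\hat z-z\|^2+c\,(P(x)-P_u(x)).
\]
This also holds for $\alpha=0$, when $e=0$. Add the last three displays in expectation. By \eqref{eq:step}, the coefficient of $\Exp\|\hat z-z\|^2$ is nonpositive.
\end{proof}

\paragraph{The potential.}
For $0\le t\le m$, with $B=W-(m-t)c$ and $\gamma=\sigma L+\mu W$, put
\[
\Phi=B\Delta(y)+(m-t)c\,\Delta(x_k)+\tfrac\gamma2\|z-x_*\|^2 .
\]
We have $B^+=S-a/2$ and $\gamma^+=\gamma+\mu a/2$. Convexity of the squared norm and \eqref{eq:growth} yield
\[
\tfrac{\gamma^+}2\|z^+-x_*\|^2\le\tfrac\gamma2\|\hat z-x_*\|^2+\tfrac a2\Delta(y^+).
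\]
Together with Lemma~\ref{lem:step}, this gives $\Exp\Phi^+\le\Phi$. At the end of epoch $k-1$ and at the start of epoch $k$, the potential has the same value $W_k\Delta(x_k)+\frac{\sigma L+\mu W_k}{2}\|z-x_*\|^2$. This proves \eqref{eq:main}. For $\sigma=0$, the right side of \eqref{eq:main} is at most $2\Delta(x_0)$ by \eqref{eq:growth}.

\paragraph{Growth of the weights.}
Say that a step has type I if $W\le W_k/(\alpha m)$, and type II otherwise. In each epoch one of the types occurs at least $m/2$ times, and every step increases $W$. Since $\frac29+\frac1{81}<\frac14$,
\begin{equation}\label{eq:sqrt}
W+\tfrac14g\sqrt W\ge\big(\sqrt W+\tfrac g9\big)^2\qquad\text{for }0\le g\le\sqrt W .
\end{equation}

Let $\mu>0$, and note that $\gamma/L\ge W/\kappa$. A step of type I multiplies $W$ by at least $1+\frac1{4\sqrt\kappa}\ge\exp(\frac1{5\sqrt\kappa})$. A step of type II adds at least $\frac14g\sqrt W$ to $W$, where $g=\sqrt{W_k/(\alpha m\kappa)}\le\sqrt W$. By \eqref{eq:sqrt}, it adds at least $g/9$ to $\sqrt W$. In either case, $m/2$ such steps give $W_{k+1}\ge W_k/\rho$.

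Let $\sigma=1$, so that $\gamma/L\ge1$. A step of type I adds at least $1/9$ to $\sqrt W$, by \eqref{eq:sqrt} with $g=1$. A step of type II adds at least $\frac14\sqrt{bW_k/m}$ to $W$. This proves \eqref{eq:sub}. \qed

\section{Upper Bounds in Theorems~\ref{thm:minimax} and~\ref{thm:sharp}}

Fix $\xi\in(0,1]$ and take $m=\lceil\xi n/b\rceil$. Constants $C_\xi$ depend only on $\xi$. An epoch takes
\[
\tau\eqdef\lceil n/b\rceil+2m\le(1+2\xi)\frac nb+3\le\frac{6n}b\le\frac{6m}{\xi}
\]
rounds. Since $m/\alpha\ge\xi n$, for $\mu>0$ we have
\begin{equation}\label{eq:logrho}
\frac1{\log(1/\rho)}\le\frac{10\sqrt\kappa}m+\frac1{2\log(1+\frac1{18}\sqrt{\xi n/\kappa})} .
\end{equation}

\paragraph{Relative accuracy.}
Theorem~\ref{thm:rate} with $\sigma=0$ gives
\[
\Trel(\epsilon)\le\tau\Big(1+\frac{\log(2/\epsilon)}{\log(1/\rho)}\Big).
\]
For $\xi=1$, the upper bound in \eqref{eq:rel} follows from \eqref{eq:logrho} and $\log(1+s/18)\ge\frac1{18}\log(1+s)$. Under the hypotheses of Theorem~\ref{thm:sharp}(b), for fixed $\xi$, we have $\tau\le(1+2\xi+o(1))n/b$, and the right side of \eqref{eq:logrho} is $(1+o(1))/\log(n/\kappa)$. Since $\xi$ is arbitrary, the upper bound in (b) follows.

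\paragraph{Absolute accuracy.}
Take $\sigma=1$ and $x_0$ from \eqref{eq:pg}. The right side of \eqref{eq:main} is then at most $LD^2$, so it suffices to reach $W_k\ge Ke^\ell$.

We first count the epochs that start with $W_k<K$. At most $1+18\sqrt K/m$ of them increase $\sqrt W$ by $m/18$ or more. By \eqref{eq:sub}, the others satisfy
\[
W_{k+1}\ge W_k+\sqrt{HW_k},\qquad H=\xi n/64 .
\]
We count these in three phases, using that $W$ never decreases.
\begin{enumerate}
\item Each of them gives $H/W_{k+1}\le\sqrt{H/W_k}$, and $H/W_0\le2+n$. After $\lceil\Lambda\rceil$ of them, $H/W\le(2+n)^{2^{-\Lambda}}=2+n/K$. Hence $W\ge\frac\xi{192}\min\{n,K\}$.
\item While $W\le n$, each multiplies $W$ by at least $1+\sqrt\xi/8$. After $C_\xi$ more, $W\ge\min\{n,K\}$.
\item Once $W\ge n\ge H$, each adds at least $\sqrt H/3$ to $\sqrt W$. At most $1+3\sqrt{K/H}$ more are needed to reach $W\ge K$.
\end{enumerate}
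If $\ell>0$, a further $\lceil\ell/\log(1/\rho)\rceil$ epochs give $W\ge Ke^\ell$. Including the initial step,
\[
\Tabs(\epsilon)\le\tau\Big(\Lambda+C_\xi\big(1+\sqrt{K/n}\big)+\frac{18\sqrt K}m+\frac\ell{\log(1/\rho)}\Big),
\]
where the last term is absent if $\ell=0$. For $\xi=1$, this gives the upper bound in \eqref{eq:abs}, by \eqref{eq:logrho} and $\sqrt{K/n}\le1/\log(1+\sqrt{n/K})$. In Theorem~\ref{thm:sharp}(a) we have $K=n$, $\ell=0$, $\Lambda=\log_2\log n+O(1)$ and $\sqrt K/m=o(\Lambda)$. The bound is then at most $(1+2\xi+o(1))\frac nb\log_2\log n$, with $\xi$ arbitrary. \qed

\section{Lower Bounds in Theorems~\ref{thm:minimax} and~\ref{thm:sharp}}

The hard problem is a chain of levels. The direction of level $j$ is split into $N_j$ orthogonal pieces, held by $N_j$ random components. These components answer like all the others until most of the previous direction is known, so finding them costs almost a full pass. Smoothness allows $N_{j+1}$ to be of order $\sqrt{N_j}$ with no loss of scale, which gives $\log_2\log n$ levels.

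Chains of random directions that ignore small inner products come from \cite{ws}. Related ways of hiding directions across components, and of giving links random owners, have been used for nonconvex sums \cite{peng,zhou}. What is specific here is the sequence $N_j$, and the use of squared distances to convex sets, which keeps the components convex and also handles queries of arbitrarily large norm.

Throughout, $\bar x=0$ and the objective is rescaled so that $L=4$. Put
\begin{equation}\label{eq:mubar}
\bar\mu=256/K,\qquad\lambda=n\bar\mu .
\end{equation}
Then $\bar\mu\ge\mu$ and $\bar\mu D^2=64\epsilon e^\ell$. All our problems have $R(x)=\frac{\bar\mu}2\|x\|^2$ and convex $2$-smooth components. If $K\ge128$, then $\bar\mu\le2$ and $R$ can be moved into the components, which gives Remark~\ref{rem:R0}.

\subsection{One pass is necessary}

Let $d=1$. Choose $I\in[n]$ and $\chi\in\{\pm1\}$ independently and uniformly. Set $f_I(x)=-\chi\lambda Dx$ and $f_i=0$ for $i\ne I$, so that $\Delta(x)=\frac{\bar\mu}2(x-\chi D)^2$. Fix the seed of a method with $bT<n/2$, and consider its run when all answers are zero. With probability greater than $1/2$, the index $I$ is not queried in this run. In that case this is the true run, and its output does not depend on $\chi$. Hence $\Exp\Delta(\hat x)>\bar\mu D^2/4$, and this number equals both $16\epsilon e^\ell$ and $\Delta(0)/2$. Therefore, in the ranges of Theorem~\ref{thm:minimax},
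\begin{equation}\label{eq:LB0}
\Tabs\ge\frac n{2b},\qquad\Trel\ge\frac n{2b}.
\end{equation}

\subsection{The construction}

The parameters are an integer $J\ge2$, a number $p\in(0,1)$, and, for $j\in[J]$, scales $\theta_j>0$ and integers $1\le M_j\le N_j\le n$. With $N_{J+1}=0$, define
\[
q_j=\frac{\theta_j(\lambda+pN_{j+1})}{\sqrt{N_j}}\quad(j\ge1),\qquad
p_j=p\theta_{j-1},\quad
c_j=p_j\theta_{j-1}-p_j^2-\frac{q_j\theta_j}{\sqrt{N_j}}-q_j^2\quad(j\ge2).
\]
We require that, for some $\beta\in[\frac12,1)$,
\begin{equation}\label{eq:gate}
c_j>p_j\theta_{j-1}\sqrt{\frac{M_{j-1}-1}{N_{j-1}}}\quad(2\le j\le J),
\qquad\frac{M_j}{N_j+1}\ge\beta\quad(1\le j\le J).
\end{equation}

The variable is $x=(x^1,\dots,x^J)$. Each block has coordinates indexed by $[n]\times[d_0]$, where $d_0$ will be large. Make the following choices independently. For each $j$, let $S_j$ be a uniformly random subset of $[n]$ of size $N_j$. For each $j$ and $i$, let $e_{j,i}$ be a uniformly random one of the $d_0$ standard basis vectors indexed by $\{i\}\times[d_0]$. For fixed $j$ these vectors are orthonormal, so
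\[
w_j=\frac1{\sqrt{N_j}}\sum_{i\in S_j}e_{j,i}
\]
is a unit vector. For $j\ge2$, define closed convex sets, all containing the origin, by
\begin{align*}
X_j&=\{(s,t):\|s\|\le\theta_{j-1},\ \|t\|\le\theta_j+q_j\},\\
C_{j,i}&=\begin{cases}\{(s,t)\in X_j:\ p_j\ip s{w_{j-1}}-q_j\ip t{e_{j,i}}\le c_j\},&i\in S_j,\\ X_j,&i\notin S_j.\end{cases}
\end{align*}
The components are
\begin{equation}\label{eq:hard}
f_i(x)=-q_1\mathbf 1_{\{i\in S_1\}}\ip{x^1}{e_{1,i}}+\frac12\sum_{j=2}^J\dist^2\big((x^{j-1},x^j),C_{j,i}\big).
\end{equation}
For a closed convex set $C$, the function $\frac12\dist^2(\cdot,C)$ is convex and $1$-smooth, and its gradient is the argument minus its projection onto $C$. The terms with even $j$ act on disjoint blocks, and so do those with odd $j$. Hence $f_i$ is convex and $2$-smooth.

\begin{lemma}\label{lem:min}
The minimizer of $P$ is $x_*=(\theta_1w_1,\dots,\theta_Jw_J)$.
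\end{lemma}

\begin{proof}
Let $j\ge2$. The pair $(\theta_{j-1}w_{j-1},\theta_jw_j)$ lies in $X_j$, so for $i\notin S_j$ the $j$th term of $f_i$ has zero gradient there. For $i\in S_j$, subtract the normal vector $(p_jw_{j-1},-q_je_{j,i})$ from this pair. The result,
\[
\big((\theta_{j-1}-p_j)w_{j-1},\ \theta_jw_j+q_je_{j,i}\big),
\]
lies on the boundary of the half-space that defines $C_{j,i}$, by the definition of $c_j$. So it is the projection of the pair onto this half-space. It also lies in $X_j$, and is therefore the projection onto $C_{j,i}$. The gradient of the term is thus $(p_jw_{j-1},-q_je_{j,i})$.

Summing over $i$, and including the linear terms and $R$, we find that for every $j\in[J]$ the $j$th block of $n\nabla P(x_*)$ is $(\lambda\theta_j+pN_{j+1}\theta_j-q_j\sqrt{N_j})\,w_j=0$.
\end{proof}

\begin{lemma}\label{lem:hide}
Assume \eqref{eq:gate}. Let $b$ be any positive integer, $1\le r<J$, and $T\le\max\{r,\beta^2rn/b\}$. If $d_0$ is large enough, then every $b$-method with $T$ rounds satisfies
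\[
\Exp\Delta(\hat x)\ge\frac{\bar\mu}{16}\sum_{j>r}\theta_j^2
\]
on some realization of \eqref{eq:hard}.
\end{lemma}

\begin{proof}
It suffices to prove the bound on average over the realization, for each fixed seed. Since the first inequality in \eqref{eq:gate} is strict, there is a $\delta>0$ with $n\delta^2\le1/2$ and
\begin{equation}\label{eq:delta}
p_l\theta_{l-1}\Big(\sqrt{\tfrac{M_{l-1}-1}{N_{l-1}}}+\delta\sqrt n\Big)+\delta q_l(\theta_l+q_l)\le c_l\qquad(2\le l\le J).
\end{equation}
Take $d_0\ge12(bT+1)nJ/\delta^2$.

\emph{Step 1: a simulated run.}
The simulation keeps a current level $j$, initially $1$. It answers a query $(i,x)$ using \eqref{eq:hard} with $C_{l,i}$ replaced by $X_l$ for all $l>j$, and records $i$ as \emph{tested at level $j$}. At the end of a round, the level increases by one if $j<J$ and at least $M_j$ elements of $S_j$ have been tested at level $j$.

When the level is $j$, call the following data \emph{exposed}: all $S_l$ and $e_{l,i}$ with $l<j$, and, for each $i$ tested at level $j$, the bit $\mathbf 1_{\{i\in S_j\}}$ and the vector $e_{j,i}$. The answers in a round depend only on data exposed by the end of that round. Hence the queries, and the choice of what is exposed next, depend only on data already exposed. Conditionally on these data, each unexposed $e_{l,i}$ is still uniform on its $d_0$ possible values.

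\emph{Step 2: the simulation is usually exact.}
Let $G$ be the event that each query point $x$ of the simulated run, and also its output, satisfies
\begin{equation}\label{eq:G}
|\ip{x^l}{e_{l,i}}|\le\delta\|x^l\|\quad\text{for all $e_{l,i}$ that are unexposed when $x$ is chosen.}
\end{equation}
At most $\delta^{-2}$ coordinates of $x^l$ exceed $\delta\|x^l\|$ in absolute value. By Step 1 and a union bound, $\Pr(G)\ge1-(bT+1)nJ/(\delta^2d_0)\ge11/12$.

Suppose that $G$ holds. Consider a query $(i,x)$ made at level $j$, and any $l>j$ with $i\in S_l$. At the start of the round, $e_{l,i}$ is unexposed, and at most $M_{l-1}-1$ of the vectors that make up $w_{l-1}$ are exposed. Let $(s,t)$ be the projection of $(x^{l-1},x^l)$ onto $X_l$. This projection only rescales the two blocks, so \eqref{eq:G} holds for $s$ and $t$ as well. We apply the Cauchy--Schwarz inequality to the exposed vectors and \eqref{eq:G} to the others, and obtain
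\[
\ip s{w_{l-1}}\le\theta_{l-1}\Big(\sqrt{\tfrac{M_{l-1}-1}{N_{l-1}}}+\delta\sqrt n\Big),\qquad|\ip t{e_{l,i}}|\le\delta(\theta_l+q_l).
\]
By \eqref{eq:delta}, $(s,t)\in C_{l,i}$. As $C_{l,i}\subset X_l$, the projections onto the two sets agree. So the simulated value and gradient are the true ones. By induction over the rounds, the simulated and true runs coincide on $G$.

\emph{Step 3: the level rises slowly.}
Let $F$ be the event that the level is at most $r$ during all $T$ rounds of the simulation. If $T\le r$, then $F$ always holds. Suppose instead that $bT\le\beta^2rn$.

For each $j$, list the distinct indices tested at level $j$ in the order of testing, in increasing order within a round. Append the untested indices in increasing order. Let $Z_j\le n$ be the position of the $M_j$th element of $S_j$ in this list. Up to that position, each entry depends on $S_j$ only through the membership bits of the earlier entries. So $Z_j$ has the law of the $M_j$th smallest element of a uniform $N_j$-subset of $[n]$, and
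\[
\Exp Z_j=\frac{M_j(n+1)}{N_j+1}\ge\beta n .
\]
If $F$ fails, then levels $1,\dots,r$ were completed, and so $\sum_{j\le r}Z_j\le bT\le\beta^2rn$. By Markov's inequality for $\sum_{j\le r}(n-Z_j)$, this has probability at most $(1-\beta)/(1-\beta^2)\le2/3$. In both cases, $\Pr(F\cap G)\ge\frac13-\frac1{12}=\frac14$.

\emph{Step 4: the error.}
On $F\cap G$, no $e_{l,i}$ with $l>r$ is exposed when the output is chosen. Thus $|\ip{\hat x^l}{w_l}|\le\delta\sqrt n\|\hat x^l\|\le\|\hat x^l\|/\sqrt2$, which implies $\|\hat x^l-\theta_lw_l\|^2\ge\theta_l^2/2$. By Lemma~\ref{lem:min} and strong convexity, $\Delta(\hat x)\ge\frac{\bar\mu}4\sum_{l>r}\theta_l^2$ on this event.
\end{proof}

Recall that $\bar\mu D^2=64\epsilon e^\ell$. The two lemmas show that, under \eqref{eq:gate},
\begin{equation}\label{eq:crit}
\sum_{j=1}^J\theta_j^2\le D^2\quad\text{and}\quad\sum_{j=r+1}^J\theta_j^2>\frac{D^2e^{-\ell}}4
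\qquad\Longrightarrow\qquad
\Tabs(\epsilon)>\max\Big\{r,\frac{\beta^2rn}b\Big\}.
\end{equation}
For $r=0$ the conclusion holds by \eqref{eq:LB0}, so below we may assume $r\ge1$. We apply \eqref{eq:crit} with two choices of the parameters.

\subsection{Levels held by one component}

Take $N_j=M_j=1$ and $\beta=1/2$. With $\zeta=\sqrt\lambda=16\sqrt{n/K}$, put
\[
p=\frac\zeta{1+\zeta},\qquad\omega=(1+\zeta)^{-5},\qquad\theta_j^2=D^2(1-\omega)\omega^{j-1},\qquad r=\Big\lfloor\frac{1+\ell}{5\log(1+\zeta)}\Big\rfloor .
\]
We have $\lambda+p=p(1+\zeta+\zeta^2)<p(1+\zeta)^2$ and $1+\lambda+p<(1+\zeta)^2$. Therefore
\[
c_j/\theta_{j-1}^2\ge p(1-p)-\omega(\lambda+p)(1+\lambda+p)>p(1-p)-\frac p{1+\zeta}=0,
\]
and \eqref{eq:gate} holds. Also $\sum_j\theta_j^2\le D^2$. As $J\to\infty$, the sum $\sum_{j>r}\theta_j^2$ tends to $D^2\omega^r\ge D^2e^{-1-\ell}$. So \eqref{eq:crit} applies for large $J$ and gives $\Tabs\ge rn/(4b)$. Combining this with \eqref{eq:LB0} and $\log(1+16s)\le16\log(1+s)$, we get
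\begin{equation}\label{eq:LB1}
\Tabs(\epsilon)\ge\frac{(r+1)n}{6b}\ge\frac n{480\,b}\cdot\frac{1+\ell}{\log(1+\sqrt{n/K})} .
\end{equation}

Now build the same problem with a single component, so that $\zeta=16/\sqrt K$, and let $f_1,\dots,f_n$ all be copies of that component. Lemma~\ref{lem:hide} allows any $b$, so \eqref{eq:crit} gives
\begin{equation}\label{eq:LB2}
\Tabs(\epsilon)\ge r+1\ge\frac{(1+\ell)\sqrt K}{80}.
\end{equation}

\subsection{Levels held by many components}

Fix $\eta\in(0,1/14]$ and assume $n\ge1/\eta$. Constants $C_\eta$ depend only on $\eta$. Put $p=\eta$ and
\[
N_*=\Big\lceil\frac{1+\lambda}\eta\Big\rceil,\qquad
Q=\frac{4N_*^2}{\min\{n,N_*\}},\qquad
h=1+\Big\lfloor\log_2\max\Big\{1,\frac{\log(16n)}{\log(16N_*)}\Big\}\Big\rfloor .
\]
Let $r=h-1+\lfloor\ell/\log Q\rfloor$ and $J=r+1$. Define the integers
\[
\tilde N_j=\tfrac1{16}(16N_*)^{2^{h+1-j}}\quad(2\le j\le h),\qquad\tilde N_j=N_*\quad(j>h).
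\]
Take $N_1=n$, $N_j=\min\{n,\tilde N_j\}$ for $2\le j\le J$, and $M_j=\lceil(1-6\eta)N_j\rceil$. The scales are determined by
\[
\theta_h^2=\frac{D^2}2,\qquad\frac{\theta_j}{\theta_{j-1}}=\frac{\sqrt{N_j}}{2\tilde N_{j+1}}\quad(2\le j\le J).
\]

We first check \eqref{eq:gate}. For $j\ge2$ we have $\eta\tilde N_{j+1}\ge1+\lambda$ and $\tilde N_{j+1}\ge N_{j+1}$, so
\[
q_j\le\frac{2\eta\tilde N_{j+1}\theta_j}{\sqrt{N_j}}=p_j,\qquad
\frac{\theta_j}{\sqrt{N_j}}=\frac{\theta_{j-1}}{2\tilde N_{j+1}}\le p_j .
\]
Hence $c_j\ge(1-3\eta)p_j\theta_{j-1}$, while $(M_{j-1}-1)/N_{j-1}<1-6\eta<(1-3\eta)^2$. Every $N_j$ with $j\le J$ is at least $1/\eta$, so $M_j/(N_j+1)\ge(1-6\eta)/(1+\eta)\ge1-7\eta$. Thus \eqref{eq:gate} holds with $\beta=1-7\eta$.

Next we check the hypotheses of \eqref{eq:crit}. If $h\ge2$, then $\tilde N_2\le n$ by the choice of $h$. So for $2\le j\le h$ we have $N_j=\tilde N_j=16\tilde N_{j+1}^2$ and $\theta_j=2\theta_{j-1}$. For $j>h$ we have $\theta_j^2=\theta_{j-1}^2/Q$, with $Q\ge4$. Consequently
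\[
\sum_j\theta_j^2\le\Big(\frac43+\frac13\Big)\theta_h^2\le D^2,\qquad
\theta_{r+1}^2=\frac{D^2}2Q^{-\lfloor\ell/\log Q\rfloor}\ge\frac{D^2e^{-\ell}}2 ,
\]
and \eqref{eq:crit} applies.

It remains to estimate $r$. Since $\lambda=256n/K$ and $K\ge1$, we have $N_*\le256(2+n/K)/\eta$ and $N_*/n\le258/\eta$. So $\log(16N_*)$ and $\log Q$ are both at most $\log(2+n/K)+C_\eta$. In particular, since $\log(2+n/K)\ge\log2$,
\[
h\ge\log_2\frac{\log(2+n)}{\log(2+n/K)+C_\eta}\ge\Lambda-\log_2\Big(1+\frac{C_\eta}{\log2}\Big).
\]
After enlarging $C_\eta$, we conclude that for all $n\ge1/\eta$,
\begin{equation}\label{eq:LB3}
\Tabs(\epsilon)\ge(1-7\eta)^2\,\frac nb\Big(\Lambda+\frac\ell{\log(2+n/K)+C_\eta}-C_\eta\Big).
\end{equation}

\subsection{Completing the proofs}

For $n\ge14$, inequality \eqref{eq:LB3} with $\eta=1/14$, combined with \eqref{eq:LB0}, gives $\Tabs=\Omega((1+\Lambda)n/b)$. For $n<14$, $\Lambda$ is bounded and \eqref{eq:LB0} suffices. Together with \eqref{eq:LB1} and \eqref{eq:LB2}, this proves the lower bound in \eqref{eq:abs}. The lower bound in Theorem~\ref{thm:sharp}(a) follows from \eqref{eq:LB3} with $K=n$, by letting first $n\to\infty$ and then $\eta\to0$.

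For relative accuracy, take the step \eqref{eq:pg}, which gives $\Delta(x_0)\le LD^2$. Then run a method that attains $\Trel(\epsilon)$ a total of $k$ times, each time from the previous output and with a fresh seed. This shows that
\[
\Tabs(\epsilon^kLD^2)\le\lceil n/b\rceil+k\,\Trel(\epsilon).
\]
For large $k$, the parameters \eqref{eq:K} of the left side are $K=\kappa$ and $\ell=k\log(1/\epsilon)-\log\kappa$. Divide by $k$ and let $k\to\infty$. From \eqref{eq:LB1}, \eqref{eq:LB2} and \eqref{eq:LB3} we obtain
\[
\frac{\Trel(\epsilon)}{\log(1/\epsilon)}\ge\max\Big\{\frac{n/b}{480\log(1+\sqrt{n/\kappa})},\ \frac{\sqrt\kappa}{80},\ \frac{(1-7\eta)^2\,n/b}{\log(2+n/\kappa)+C_\eta}\Big\},
\]
where the third entry requires $n\ge1/\eta$. The first two entries and \eqref{eq:LB0} prove the lower bound in \eqref{eq:rel}. The third proves the lower bound in Theorem~\ref{thm:sharp}(b), by letting first $n/\kappa\to\infty$ and then $\eta\to0$. \qed

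\begin{thebibliography}{99}\small

\bibitem{katyusha} Z. Allen-Zhu. Katyusha: The first direct acceleration of stochastic gradient methods. \emph{J. Mach. Learn. Res.}, 18, 2018.

\bibitem{fista} A. Beck and M. Teboulle. A fast iterative shrinkage-thresholding algorithm for linear inverse problems. \emph{SIAM J. Imaging Sci.}, 2(1), 2009.

\bibitem{recapp} Y. Carmon, A. Jambulapati, Y. Jin and A. Sidford. RECAPP: Crafting a more efficient catalyst for convex optimization. \emph{ICML}, 2022.

\bibitem{han} Y. Han, G. Xie and Z. Zhang. Lower complexity bounds of finite-sum optimization problems: The results and construction. \emph{J. Mach. Learn. Res.}, 25, 2024.

\bibitem{hannah} R. Hannah, Y. Liu, D. O'Connor and W. Yin. Breaking the span assumption yields fast finite-sum minimization. arXiv:1805.07786, 2018.

\bibitem{svrg} R. Johnson and T. Zhang. Accelerating stochastic gradient descent using predictive variance reduction. \emph{NIPS}, 2013.

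\bibitem{ms2gd} J. Kone\v{c}n\'y, J. Liu, P. Richt\'arik and M. Tak\'a\v{c}. mS2GD: Mini-batch semi-stochastic gradient descent in the proximal setting. arXiv:1410.4744, 2014.

\bibitem{s2gd} J. Kone\v{c}n\'y and P. Richt\'arik. Semi-stochastic gradient descent methods. arXiv:1312.1666, 2013.

\bibitem{varag} G. Lan, Z. Li and Y. Zhou. A unified variance-reduced accelerated gradient method for convex optimization. arXiv:1905.12412, 2019.

\bibitem{anita} Z. Li. ANITA: An optimal loopless accelerated variance-reduced gradient method. arXiv:2103.11333, 2021.

\bibitem{dasvrda} T. Murata and T. Suzuki. Doubly accelerated stochastic variance reduced dual averaging method for regularized empirical risk minimization. arXiv:1703.00439, 2017.

\bibitem{nemirovski} A. Nemirovski. On parallel complexity of nonsmooth convex optimization. \emph{J. Complexity}, 10(4), 1994.

\bibitem{nesterov} Yu. Nesterov. \emph{Introductory Lectures on Convex Optimization}. Kluwer, 2004.

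\bibitem{nitanda} A. Nitanda. Stochastic proximal gradient descent with acceleration techniques. \emph{NIPS}, 2014.

\bibitem{peng} Y. Peng, Z. Tang and W. Jia. Dense weak hiding: Closing complexity gaps in nonconvex and PL finite-sum optimization under individual smoothness. arXiv:2609.00045, 2026.

\bibitem{vrada} C. Song, Y. Jiang and Y. Ma. Variance reduction via accelerated dual averaging for finite-sum optimization. arXiv:2006.10281, 2020.

\bibitem{longtails} A. Tyurin, Q. Pham, V. Khrulkov and I. Oseledets. LongTails: Automated research in optimization. arXiv:2611.13872, 2026.

\bibitem{ws} B. Woodworth and N. Srebro. Tight complexity bounds for optimizing composite objectives. arXiv:1605.08003, 2016.

\bibitem{graph} B. Woodworth, J. Wang, A. Smith, B. McMahan and N. Srebro. Graph oracle models, lower bounds, and gaps for parallel stochastic optimization. \emph{NeurIPS}, 2018.

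\bibitem{proxsvrg} L. Xiao and T. Zhang. A proximal stochastic gradient method with progressive variance reduction. \emph{SIAM J. Optim.}, 24(4), 2014.

\bibitem{zhou} Q. Zhou. Near-optimal complexity of finding approximate local minima of nonconvex finite sums. arXiv:2611.05807, 2026.

\end{thebibliography}

\end{document}
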